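# Kernel and Sliced Distances Control the Wasserstein Distance at the Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative models are often trained by minimizing a maximum mean discrepancy, an energy distance, or a sliced Wasserstein distance. On a ball of $\mathbb R^d$ these losses control the Wasserstein distance only with a Hölder exponent of order $1/d$, which says almost nothing about high-dimensional data. We show that the exponent is in fact governed by the box-counting dimension $\rho$ of the data distribution alone. The second distribution is arbitrary, and the constants do not depend on the ambient space, which may be any separable Hilbert space. For $W_1$ and $\rho>1$ we obtain, up to logarithmic factors, the exponent $2/(\rho+1)$ for the energy distance and the Laplace kernel, and the exponents $1/(\rho+1)$ and $2/(\rho+2)$ for the normalized sliced distances of order one and two. All of these exponents are optimal. As a consequence, minimum distance estimation with one fixed kernel attains the minimax rate $n^{-1/\rho}$ in $W_p$ up to logarithms, simultaneously for all $\rho>2p$.

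## 1 Introduction

The Wasserstein distances $W_p$ are a standard way to measure the error of a learned distribution, since they remain meaningful for data without a density. They are, however, expensive to compute and slow to estimate, and so many learning methods minimize a weaker distance instead. Common choices are:

- maximum mean discrepancies (MMDs), often with a mixture of Gaussian kernels [13, 18, 6],
- the energy distance [2],
- sliced Wasserstein distances $\mathrm{SW}_q$ [11].

The statistical side of this approach is well understood. For example, the MMD of a bounded kernel can be estimated at the rate $n^{-1/2}$ in every dimension [15]. Whether a small training loss implies a small Wasserstein error is therefore an analytic question: for which $\alpha$ does the loss $\Delta$ satisfy $W_p(\mathrm P,\mathrm Q)\le C\,\Delta(\mathrm P,\mathrm Q)^\alpha$?

For arbitrary distributions on a ball of $\mathbb R^d$, much is known. In [5] it was shown that $\mathrm{SW}_1$ controls $W_1$ with $\alpha=1/(d+1)$, and [7] found the sharp exponent $1/d$. For the max-sliced distance, [3] obtained $2/(d+2)$. Further sharp and nearly sharp comparisons are given in [20, 24], and [21] treats small neighborhoods of discrete measures. For kernels, [19] bounds Wasserstein distances by energy distances with exponents depending on $d$, while [22] proves Hölder bounds for pairs of smooth densities and shows that no bounded kernel admits $\alpha>2/d$ in general. Finally, [9] compares energy distances with $W_1$ and determines, in terms of the dimension of its support, how well a measure can be approximated in energy distance by finitely many points.

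For images or curves, an exponent of order $1/d$ is of no use. Such data is commonly assumed to have a small intrinsic dimension $\rho$, and the convergence of empirical measures in $W_p$ is known to depend on $\rho$ only [12, 23]. To obtain a similar statement for the methods above, one needs a comparison inequality that assumes low dimension of the data distribution $\mathrm P$ alone, because the output $\mathrm Q$ of a learning algorithm may fill the whole space. To our knowledge, no such inequality with an intrinsic exponent and dimension-free constants is known, even for data on a smooth manifold.

*We prove such inequalities for all distributions of finite box-counting dimension, and we determine the optimal exponents.* The proof has three steps. First, a Gaussian kernel is the square of another Gaussian kernel, so its MMD is the Hilbert–Schmidt distance of two positive operators. A Taylor expansion shows that the operator belonging to $\mathrm P$ is almost of low rank, and this suffices to bound the total variation distance between smoothed versions of $\mathrm P$ and $\mathrm Q$. Second, we turn these bounds into a single coupling by revealing both samples through decreasing amounts of Gaussian noise. Both steps lose only powers of the ambient dimension, rather than exponential factors. We can therefore, third, project at random to a logarithmic dimension at the cost of a logarithmic factor.

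Section 2 states the inequalities and their optimality and gives three examples. Section 3 discusses what remains open. All proofs are in Section 4.

## 2 Main results

Let $\mathcal H$ be a separable real Hilbert space of finite or infinite dimension, $B$ its closed unit ball, and $\mathcal M_1(B)$ the set of Borel probability measures on $B$. For $p\ge1$, let $W_p^p(\mathrm P,\mathrm Q)$ be the infimum of $\mathbb E\|x-y\|^p$ over all couplings $(x,y)$ of $\mathrm P$ and $\mathrm Q$. For $\mathcal H=\mathbb R^d$ we define

$$\mathrm{SW}_q^q(\mathrm P,\mathrm Q):=\mathbb E_\theta\, W_q^q(\mathrm P_\theta,\mathrm Q_\theta),\qquad S_q:=\sqrt d\;\mathrm{SW}_q ,$$

where $\theta$ is uniform on the unit sphere and $\mathrm P_\theta$ is the image of $\mathrm P$ under $\langle\theta,\cdot\rangle$. The factor $\sqrt d$ is the natural normalization, since $S_2(\delta_x,\delta_y)=\|x-y\|$.

The squared MMD of a kernel $k$ is $\iint k\,d(\mathrm P-\mathrm Q)\,d(\mathrm P-\mathrm Q)$. For $t>0$, the function $\exp(-t\|x-y\|^2)$ is a kernel on $\mathcal H$, see e.g. [8]. We write $M_t(\mathrm P,\mathrm Q)$ for its MMD and note that $M_t^2\le2$. For $\beta\ge0$ we set

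$$D_\beta^2(\mathrm P,\mathrm Q):=\int_1^\infty M_t^2(\mathrm P,\mathrm Q)\,\frac{dt}{t^{1+\beta/2}(1+\ln t)^2}. \tag{1}$$

This is the squared MMD of a mixture of Gaussian kernels that takes values in $[0,1]$.

By a *kernel distance of order $\beta$* we mean one of the following:

- $D_\beta$ itself, for $\beta\ge0$;
- the energy distance, whose square is $-\iint\|x-y\|^\beta\, d(\mathrm P-\mathrm Q)\,d(\mathrm P-\mathrm Q)$, for $0<\beta<2$;
- the MMD of the Matérn kernel with smoothness $\beta/2$, for $\beta>0$. For $\beta=1$ this is the Laplace kernel $e^{-\|x-y\|}$.

The standard representations of $r^\beta$ and of the Matérn function as Gaussian mixtures show that each such distance $\Delta$ has the form

$$\Delta^2(\mathrm P,\mathrm Q)=\int_0^\infty M_t^2(\mathrm P,\mathrm Q)\,w(t)\,dt. \tag{2}$$

Here $w(t)$ is a constant multiple of $t^{-1-\beta/2}$ for the energy distance, and of $e^{-1/(4t)}t^{-1-\beta/2}$ for the Matérn kernel. In particular, $D_\beta\le c_\beta\Delta$ for a constant $c_\beta$ depending only on $\beta$.

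As in [12], let $N(\mathrm P,\delta,\eta)$ be the smallest number of closed balls of radius $\delta$ whose union has $\mathrm P$-measure at least $1-\eta$. For $\rho>0$ and $A\ge1$ we define

$$\mathcal P(\rho,A):=\bigl\{\mathrm P\in\mathcal M_1(B): N(\mathrm P,\delta,0)\le A\delta^{-\rho}\text{ for all }\delta\in(0,1]\bigr\}.$$

For suitable $A$, this class contains all distributions on a given compact $\rho$-dimensional submanifold of $B$, or on a given subset of upper box-counting dimension less than $\rho$. No density, curvature, or doubling condition is imposed.

Our first result is the basic inequality. It uses the dimension of $\mathrm P$ only down to the resolution $h$.

**Theorem 2.1** *Let $\rho>0$, $\beta\ge0$, $p\ge1$, $A\ge1$, and $0<s'<s:=(\rho+\beta)/2$. There are constants $C$ and $\kappa$, depending only on these numbers, with the following property. If $\mathrm P,\mathrm Q\in\mathcal M_1(B)$ and $h\in(0,1]$ satisfy*

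$$N(\mathrm P,\delta,h^p)\le A\delta^{-\rho}\ \text{ for all }\delta\in[h,1],\qquad\text{and}\qquad D_\beta(\mathrm P,\mathrm Q)\le h^s, \tag{3}$$

*then*

$$W_p^p(\mathrm P,\mathrm Q)\le C\,h^{\min\{p,s'\}}\ln^\kappa(e/h). \tag{4}$$

The comparison inequalities announced in the introduction follow from this.

**Theorem 2.2** *Let $\mathrm P\in\mathcal P(\rho,A)$, let $\mathrm Q\in\mathcal M_1(B)$ be arbitrary, and let $p\ge1$. Let $\Delta=\Delta(\mathrm P,\mathrm Q)$ be a kernel distance of order $\beta$. The following statements hold with constants $C,\kappa$ that do not depend on $\mathcal H$, $\mathrm P$, or $\mathrm Q$.*

i) *If $p<(\rho+\beta)/2$, then*
$$W_p(\mathrm P,\mathrm Q)\le C\,\Delta^{2/(\rho+\beta)}\ln^\kappa(e+1/\Delta).$$

ii) *If $p\ge(\rho+\beta)/2$ and $0<\alpha<1/p$, then $W_p(\mathrm P,\mathrm Q)\le C\,\Delta^{\alpha}$.*

iii) *If $\mathcal H=\mathbb R^d$, $q\in[1,2]$, and $p<(\rho+q)/2$, then $S_q=S_q(\mathrm P,\mathrm Q)$ satisfies*
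$$W_p(\mathrm P,\mathrm Q)\le C\,S_q^{\,q/(\rho+q)}\ln^\kappa(e+1/S_q).$$

For $q=2$, the proof of iii) also allows us to replace $S_2$ by $\sqrt d\,\sup_\theta W_1(\mathrm P_\theta,\mathrm Q_\theta)$. This gives an intrinsic version of the inequality in [3].

The next result shows that the exponents are optimal. For i) and iii) of Theorem 2.2, this remains true when both distributions are low-dimensional. Recall that $W_p\ge W_1$.

**Theorem 2.3** *Let $\rho>0$ and let $\Delta$ be a kernel distance of order $\beta$.*

i) *The ratio $W_1/\Delta^{2/(\rho+\beta)}$ is unbounded over all $d$ and all pairs in $\mathcal P(\rho,1)$ on $\mathbb R^d$.*

ii) *For $\alpha>1/p$, the ratio $W_p/\Delta^\alpha$ is unbounded even for $\mathcal H=\mathbb R$ and $\mathrm P=\delta_0$.*

iii) *For $q\in\{1,2\}$ and $\alpha>q/(\rho+q)$, the ratio $W_1/S_q^\alpha$ is unbounded over all $d$ and all pairs in $\mathcal P(\rho,1)$ on $\mathbb R^d$. For $q=1$, a single dimension $d=d(\rho,\alpha)$ suffices.*

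Thus, for all $p$, $\rho$, and $\beta$, the critical dimension-free exponent of a kernel distance is

$$\min\Bigl\{\frac1p,\ \frac2{\rho+\beta}\Bigr\},$$

and the logarithm in Theorem 2.2 i) cannot be replaced by a constant.

One might expect to obtain the intrinsic exponents by substituting $\rho$ for $d$ in the sharp Euclidean results. For $\mathrm{SW}_1$ this is wrong. The sharp Euclidean exponent is $1/d$ by [7], whereas the intrinsic one is $1/(\rho+1)$ for $\rho>1$. The reason is that a set of box-counting dimension $\rho$ may contain a small piece of a lattice of much higher dimension.

We now turn to learning. Let $\mathrm P_n$ be the empirical measure of $n$ independent samples from $\mathrm P$.

**Corollary 2.4**

i) *Let $\mathrm P\in\mathcal P(\rho,A)$, $1\le p<(\rho+\beta)/2$, and $\tau\ge1$. With probability at least $1-e^{-\tau}$, all $\mathrm Q\in\mathcal M_1(B)$ simultaneously satisfy*
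$$W_p(\mathrm P,\mathrm Q)\le C\Bigl(D_\beta(\mathrm P_n,\mathrm Q)+\sqrt{\tau/n}\Bigr)^{2/(\rho+\beta)}\ln^\kappa(en), \tag{5}$$
*where $C$ and $\kappa$ depend only on $\rho,\beta,p,A$.*

ii) *If $\dim\mathcal H\ge2n$, then for every estimator $\hat{\mathrm Q}$ there is a $\mathrm P\in\mathcal P(\rho,1)$ with $\mathbb E\,W_1(\mathrm P,\hat{\mathrm Q})\ge(2n)^{-1/\rho}/3$.*

**Example 1: generative models.**
Let $\mathcal Q\subset\mathcal M_1(B)$ be any model that contains a distribution within $D_0$-distance $n^{-1/2}$ of $\mathrm P$. Let $\hat{\mathrm Q}$ minimize $D_0(\mathrm P_n,\cdot)$ over $\mathcal Q$ up to an error $n^{-1/2}$. Since $D_0(\mathrm P_n,\mathrm P)$ is of order $n^{-1/2}$, inequality (5) gives the rate $n^{-1/\rho}\ln^\kappa n$ in $W_p$ for every $\rho>2p$. By part ii), this is minimax optimal up to the logarithm. The kernel depends on neither $n$ nor $\rho$, and no bound on the complexity of $\mathcal Q$ is needed.

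Similarly, for $\rho>1$, every model with training error $O(n^{-1/2})$ in the usual energy distance ($\beta=1$) has $W_1$-error $n^{-1/(\rho+1)}$ up to logarithms.

**Example 2: noisy data.**
Let $\mathrm P\in\mathcal M_1(B)$ be the law of $x+\xi$, where the law of $x$ belongs to $\mathcal P(\rho,A)$ and $\|\xi\|\le\sigma$. The support of $\mathrm P$ may have full dimension. Nevertheless, $N(\mathrm P,\delta,0)\le2^\rho A\delta^{-\rho}$ for $2\sigma\le\delta\le1$. For $p<(\rho+\beta)/2$, Theorem 2.1 therefore bounds $W_p(\mathrm P,\mathrm Q)$ by $\sigma+\Delta^{2/(\rho+\beta)}$ up to a logarithmic factor. The noise adds to the error but does not change the exponent.

**Example 3: functional and distributional data.**
Our results apply without discretization to random curves in $\mathcal H=L_2([0,1])$. They also apply when every observation is itself a distribution on $[0,1]$, because quantile functions embed $(\mathcal M_1([0,1]),W_2)$ isometrically into the unit ball of $L_2([0,1])$. Hence the MMD of the kernel $\exp(-W_2(\mu,\mu'))$ controls the distance $W_1$ between two laws of random distributions. The exponent is $2/(\rho+1)$, up to logarithms, as soon as one of the two laws has dimension $\rho>1$.

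## 3 Discussion

The exponents of order $1/d$ in the known comparison inequalities require both distributions to be high-dimensional. If one of them has dimension $\rho$, the ambient dimension disappears from the exponent and from the constant.

Some questions remain. We have not optimized the power $\kappa$, and Theorem 2.3 only shows that some unbounded factor is needed. For sliced distances we have determined the exponent only for $q\in\{1,2\}$ and $p<(\rho+q)/2$. Finally, our results describe what a small training loss guarantees. They do not say whether a given optimization method reaches it.

## 4 Proofs

We write $\mathrm{TV}(\mu,\nu):=\sup_E|\mu(E)-\nu(E)|$, and $\gamma_\sigma$ denotes the distribution $\mathcal N(0,\sigma^2I)$ on $\mathbb R^\ell$.

Let $Z$ be a $\chi^2_\ell$ variable divided by $\ell$. Chernoff's bound $(ze^{1-z})^{\ell/2}$ for its tails gives

$$\Pr(Z<1/4)\le e^{-\ell/4},\qquad\Pr(Z>4)\le e^{-\ell/4}. \tag{6}$$

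The density of $\ln Z$ is at most $(\ell/2)^{\ell/2}e^{-\ell/2}/\Gamma(\ell/2)$, which is at most $\sqrt\ell$ by Stirling's formula. By Jensen's inequality, each moment $\mathbb EZ^m$ is bounded uniformly in $\ell$.

The first lemma combines three known devices. Covariance operators are compared with smoothed distributions in [1]. The fact that trace and Hilbert–Schmidt distances are comparable when only one operator has low rank appears in [10]. The Taylor feature map is the one used in [8, Proposition 4.3].

**Lemma 4.1** *Let $\mu,\nu$ be distributions on $\mathbb R^\ell$, let $F\subset\mathbb R^\ell$ be finite, and let $m\in\mathbb N$, $\sigma>0$, and $t:=1/(4\sigma^2)$. Then*

$$\mathrm{TV}(\mu*\gamma_\sigma,\nu*\gamma_\sigma)\le\sqrt{|F|(\ell+1)^{m-1}}\;M_t(\mu,\nu)+\int\min\bigl\{1,\,t^m\operatorname{dist}(x,F)^{2m}\bigr\}\,d\mu(x).$$

**Proof:** Let $\varphi_x\in L_2(\mathbb R^\ell)$ be the square root of the density of $\mathcal N(x,\sigma^2I)$. Then $\langle\varphi_x,\varphi_y\rangle=e^{-t\|x-y\|^2/2}$. The operator $R_\mu:=\int\varphi_x\otimes\varphi_x\,d\mu(x)$ is positive with trace one, and so is $R_\nu$. Their difference $T:=R_\mu-R_\nu$ satisfies

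$$\|T\|_{\mathrm{HS}}^2=\iint\langle\varphi_x,\varphi_y\rangle^2\,d(\mu-\nu)(x)\,d(\mu-\nu)(y)=M_t^2(\mu,\nu).$$

Let $\lambda_1\ge\lambda_2\ge\dots$ be the positive eigenvalues of $T$, extended by zeros. For a Borel set $E$, multiplication by $\mathbf 1_E$ is an orthogonal projection, and hence

$$\mu*\gamma_\sigma(E)-\nu*\gamma_\sigma(E)=\operatorname{tr}(\mathbf 1_ET)\le\sum_i\lambda_i .$$

Since $T\le R_\mu$, the min-max principle gives $\lambda_i\le\lambda_i(R_\mu)$. Let $V\subset L_2(\mathbb R^\ell)$ be a subspace of dimension $n$. We apply the Cauchy–Schwarz inequality to the first $n$ eigenvalues and Ky Fan's maximum principle to the others. This yields

$$\sum_i\lambda_i\le\sqrt n\,\|T\|_{\mathrm{HS}}+\sum_{i>n}\lambda_i(R_\mu)\le\sqrt n\,M_t(\mu,\nu)+\int\operatorname{dist}(\varphi_x,V)^2\,d\mu(x). \tag{7}$$

To construct $V$, fix $a\in F$ and define

$$\Phi_a(x):=e^{-t\|x-a\|^2/2}\Bigl(\sqrt{t^{|j|}/j!}\;(x-a)^j\Bigr)_{j\in\mathbb N_0^\ell}\in\ell_2(\mathbb N_0^\ell).$$

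Expanding $e^{t\langle x-a,y-a\rangle}$ shows that $\langle\Phi_a(x),\Phi_a(y)\rangle=\langle\varphi_x,\varphi_y\rangle$. Hence there is a linear contraction $U_a:\ell_2(\mathbb N_0^\ell)\to L_2(\mathbb R^\ell)$ with $U_a\Phi_a(x)=\varphi_x$ for all $x$.

Let $V_a$ be the image under $U_a$ of the coordinate subspace given by $|j|<m$. Its dimension is at most $\binom{\ell+m-1}{m-1}\le(\ell+1)^{m-1}$. With $z:=t\|x-a\|^2$ we have

$$\operatorname{dist}(\varphi_x,V_a)^2\le e^{-z}\sum_{i\ge m}\frac{z^i}{i!}\le\min\{1,z^m\}.$$

Now use (7) with $V:=\sum_{a\in F}V_a$. ∎

The next lemma is a Gaussian version of the dyadic couplings in [14, 23]. Smoothed differences are also summed over scales in [24]. What matters for us is that the constant is polynomial in $\ell$. We write $G\mathrm P$ for the image of $\mathrm P$ under a map $G$.

**Lemma 4.2** *Let $\mathrm P,\mathrm Q$ be distributions on $\mathbb R^d$, let $G:\mathbb R^d\to\mathbb R^\ell$ be linear, and let $J\in\mathbb N_0$. For $0\le j\le J$ put*

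$$r_j:=2^{-j},\qquad \sigma_j:=r_j/4,\qquad v_j:=\mathrm{TV}(G\mathrm P*\gamma_{\sigma_j},\,G\mathrm Q*\gamma_{\sigma_j}).$$

*Then there is a coupling $(x,y)$ of $\mathrm P$ and $\mathrm Q$ with*

$$\mathbb E\min\{1,\|Gx-Gy\|\}^p\le2(J+1)e^{-\ell/4}+(2\sqrt\ell)^p\Bigl(r_J^p+2\sum_{j=0}^Jr_j^pv_j\Bigr).$$

**Proof:** Let $x\sim\mathrm P$, let $\xi$ be an independent Brownian motion in $\mathbb R^\ell$, and set $Y_j:=Gx+\xi(\sigma_j^2)$. Let $\mu_j$ be the law of $(Y_0,\dots,Y_j)$, and let $K_j$ be the conditional law of $Y_j$ given $Y_0,\dots,Y_{j-1}$. Starting from $y\sim\mathrm Q$, define $Y_j'$, $\mu_j'$, and $K_j'$ in the same way. All these laws have positive continuous densities.

The vector $(Y_i-Y_j)_{i<j}$ is independent of $Y_j$, and its law does not depend on $\mathrm P$. Therefore $\mathrm{TV}(\mu_j,\mu_j')=v_j$, and in particular $v_{j-1}\le v_j$.

We couple the two sequences successively. Given both pasts, draw $(Y_j,Y_j')$ from a maximal coupling of their conditional laws. At the end, draw $x$ from its conditional law given $(Y_j)_{j\le J}$, and $y$ from its conditional law given $(Y'_j)_{j\le J}$. Both $(x,Y_0,\dots,Y_J)$ and $(y,Y_0',\dots,Y_J')$ then have their original laws.

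Let $I$ be the first index with $Y_I\ne Y_I'$, and put $I:=J+1$ if there is none. Then $\Pr(I=0)=v_0$, and for $1\le j\le J$,

$$\begin{aligned}\Pr(I=j)&\le\int\mathrm{TV}\bigl(K_j(z,\cdot),K_j'(z,\cdot)\bigr)\,d\mu_{j-1}(z)=\mathrm{TV}(\mu_j,\ \mu_{j-1}\otimes K_j')\\&\le\mathrm{TV}(\mu_j,\mu_j')+\mathrm{TV}(\mu_{j-1}',\mu_{j-1})\le2v_j .\end{aligned}$$

By (6), outside an event of probability $2(J+1)e^{-\ell/4}$, both $\|Y_j-Gx\|$ and $\|Y_j'-Gy\|$ are at most $2\sqrt\ell\,\sigma_j$ for all $j$. In this case $Y_j=Y_j'$ implies $\|Gx-Gy\|\le\sqrt\ell\,r_j$. Consequently, $\min\{1,\|Gx-Gy\|\}$ is at most $2\sqrt\ell\,r_I$ if $I\le J$, which is trivial for $I=0$, and at most $\sqrt\ell\,r_J$ if $I=J+1$. Summing over the values of $I$ gives the assertion. ∎

***Proof of Theorem 2.1:*** We write $\lesssim$ for inequalities up to constants depending only on $\rho,\beta,p,A,s'$.

Projecting $\mathrm P$ and $\mathrm Q$ onto the first $d$ vectors of an orthonormal basis does not increase $N(\mathrm P,\delta,\eta)$. By dominated convergence, the values of $W_p$ and $D_\beta$ for the projected pairs converge to the original ones as $d\to\infty$. It thus suffices to treat $\mathcal H=\mathbb R^d$ under the weaker assumption $D_\beta(\mathrm P,\mathrm Q)\le2h^s$.

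Put

$$L:=\ln(e/h),\qquad\ell:=\lceil4(2s+p)L\rceil,\qquad J:=\lfloor\log_2(1/h)\rfloor .$$

Then $e^{-\ell/4}\le h^{2s+p}$ and $h\le r_J<2h$, and both $\ell$ and $J+1$ are $\lesssim L$. As in [17, 16], let $G$ be an $\ell\times d$ matrix with independent $\mathcal N(0,1/\ell)$ entries. For fixed $x$, the variable $\|Gx\|^2$ has the same law as $Z\|x\|^2$. Let $v_j=v_j(G)$ be as in Lemma 4.2.

*Step 1: undoing the projection.* By (3), there is a set $F$ with $|F|\le Ah^{-\rho}$ and $\mathrm P(\operatorname{dist}(\cdot,F)>h)\le h^p$. Call a point $x$ *regular* for $G$ if

$$\tfrac12\|x-a\|\le\|G(x-a)\|\le2\|x-a\|\qquad\text{for all }a\in F.$$

By (6) and $2s\ge\rho$, a fixed point is irregular with probability at most $2Ah^p$. Let $b(G)$ be the $(\mathrm P+\mathrm Q)$-measure of the irregular points. Fubini's theorem gives $\mathbb E\,b(G)\le4Ah^p$.

If $x$ and $y$ are regular and $\|x-a\|\le h$ for some $a\in F$, then

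$$\|x-y\|\le h+2\|G(a-y)\|\le5h+2\|Gx-Gy\| .$$

Note that $y$ need not be close to $F$. Since $\|x-y\|\le2$ on $B$, we obtain for every $G$ and every coupling of $\mathrm P$ and $\mathrm Q$

$$W_p^p(\mathrm P,\mathrm Q)\lesssim h^p+b(G)+\mathbb E_{x,y}\min\{1,\|Gx-Gy\|\}^p .$$

We insert the bound of Lemma 4.2 and then average over $G$. This gives

$$W_p^p(\mathrm P,\mathrm Q)\lesssim L^{p/2}\Bigl(Lh^p+\sum_{j=0}^Jr_j^p\,\mathbb E\,v_j\Bigr). \tag{8}$$

*Step 2: the projected MMD.* Let $t_j:=1/(4\sigma_j^2)=4r_j^{-2}$, so that $4\le t_j\le4h^{-2}$. From $\mathbb E\,e^{-t\|G(x-y)\|^2}=\mathbb E\,e^{-tZ\|x-y\|^2}$ we obtain

$$\mathbb E\,M_{t_j}^2(G\mathrm P,G\mathrm Q)=\mathbb E\,M_{t_jZ}^2(\mathrm P,\mathrm Q).$$

We split the last expectation according to whether $Z\in[1/4,4]$. Using (6), the bound on the density of $\ln Z$, and (1), we find

$$\begin{aligned}\mathbb E\,M_{t_j}^2(G\mathrm P,G\mathrm Q)&\le4e^{-\ell/4}+\sqrt\ell\int_{t_j/4}^{4t_j}M_t^2(\mathrm P,\mathrm Q)\,\frac{dt}t\\&\le4h^{2s}+\sqrt\ell\,(4t_j)^{\beta/2}\bigl(1+\ln(4t_j)\bigr)^2D_\beta^2(\mathrm P,\mathrm Q)\\&\lesssim L^3r_j^{-\beta}h^{2s}.\end{aligned} \tag{9}$$

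*Step 3: the smoothed total variation.* Choose $u\in(0,1]$ with $s-u\rho/2\ge s'$, and then $m\in\mathbb N$ with $2mu\ge s'$. Put $\delta_j:=r_j(h/r_j)^u$, which lies in $[h,1]$. By (3), there is a set $F_j$ with $|F_j|\le A\delta_j^{-\rho}$ and $\mathrm P(\operatorname{dist}(\cdot,F_j)>\delta_j)\le h^p$.

If $\operatorname{dist}(x,F_j)\le\delta_j$, then $\mathbb E\operatorname{dist}(Gx,GF_j)^{2m}\le\delta_j^{2m}\,\mathbb EZ^m$. We apply Lemma 4.1 to $G\mathrm P$, $G\mathrm Q$, and $GF_j$, take expectations, and use (9):

$$\begin{aligned}\mathbb E\,v_j&\lesssim L^{m/2+1}\,\delta_j^{-\rho/2}r_j^{-\beta/2}h^s+(\delta_j/r_j)^{2m}+h^p\\&=L^{m/2+1}(h/r_j)^{s-u\rho/2}+(h/r_j)^{2mu}+h^p\\&\lesssim L^{m/2+1}(h/r_j)^{s'}+h^p .\end{aligned}$$

Since $h\le r_j\le1$, we have $r_j^p(h/r_j)^{s'}\le h^{\min\{p,s'\}}$. Hence (8) yields (4) with $\kappa=(p+m)/2+2$. ∎

***Proof of Theorem 2.2:*** For i) and ii), define $h$ by $h^s=c_\beta\Delta$. If $h>1$, the assertions follow from $W_p\le2$. If $h=0$, then Theorem 2.1 applies at every resolution and gives $W_p=0$. Otherwise (3) holds. For i) we use Theorem 2.1 with $s'\in(p,s)$. For ii) we use it with $s'\in(\alpha ps,s)$, so that $h^{s'}\ln^\kappa(e/h)\le Ch^{\alpha ps}$.

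For iii), let $g$ be a standard Gaussian vector in $\mathbb R^d$, and let $\hat{\mathrm P},\hat{\mathrm Q}$ denote characteristic functions. Then

$$M_t^2(\mathrm P,\mathrm Q)=\mathbb E\bigl|\hat{\mathrm P}(\sqrt{2t}\,g)-\hat{\mathrm Q}(\sqrt{2t}\,g)\bigr|^2 .$$

For $r>0$ and a unit vector $\theta$ we have $|\hat{\mathrm P}(r\theta)-\hat{\mathrm Q}(r\theta)|\le\min\{2,\,rW_1(\mathrm P_\theta,\mathrm Q_\theta)\}$. Moreover, $\|g\|$ and $g/\|g\|$ are independent, and $\mathbb E\|g\|^q\le d^{q/2}$. Therefore

$$M_t^2(\mathrm P,\mathrm Q)\le2^{2-q}(2td)^{q/2}\,\mathbb E_\theta W_1^q(\mathrm P_\theta,\mathrm Q_\theta)\le4\,t^{q/2}S_q^q .$$

By (1), this gives $D_q\le2S_q^{q/2}$. We now argue as in i), with $\beta=q$ and $h^s=2S_q^{q/2}$. ∎

For the optimality of the exponent of $\mathrm{SW}_1$ we need two lattice distributions that almost no direction distinguishes.

**Lemma 4.3** *Let $d\ge3$ and $b:=d(2d+1)$. For all sufficiently large even $K$, there are distributions $\mathrm P,\mathrm Q$ with disjoint supports in $\{0,\dots,bK-1\}^d$ such that $\mathrm{SW}_1(\mathrm P,\mathrm Q)\le C_dK^{2-d}$.*

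**Proof:** In this proof, constants depend only on $d$. Let $U$ be the sum of $b$ independent uniform elements of $\{0,\dots,K-1\}^d$. Let $\mathrm P$ and $\mathrm Q$ be its conditional laws given that $U_1$ is even or odd, respectively. Both events have probability $1/2$. Hence $f:=|\hat{\mathrm P}-\hat{\mathrm Q}|$ is given by

$$f(\omega)=2\,\phi(\omega_1+\pi)^b\prod_{i=2}^d\phi(\omega_i)^b,\qquad\phi(z):=\Bigl|\frac{\sin(Kz/2)}{K\sin(z/2)}\Bigr|\le\min\Bigl\{1,\frac\pi{K\operatorname{dist}(z,2\pi\mathbb Z)}\Bigr\}.$$

Put $\Lambda:=\pi e_1+2\pi\mathbb Z^d$ and $\eta:=K^{1/d-1}$, where we may assume $\eta\le1/2$. If $\operatorname{dist}(\omega,\Lambda)\ge\eta$, then $f(\omega)\lesssim(K\eta)^{-b}=K^{-2d-1}$. This applies in particular for $\|\omega\|\le1$. Furthermore, $f(0)=0$ and the size of the supports give $f(\omega)\lesssim K\|\omega\|$. For every unit vector $\theta$, these two bounds imply

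$$\int_0^1f(r\theta)^2r^{-2}\,dr\lesssim K^{-2d}.$$

For $j\ge0$, let $n_j(\theta)$ be the number of points of $\Lambda$ within distance $\eta$ of the segment $\{r\theta:2^j\le r\le2^{j+1}\}$. There are $\lesssim2^{jd}$ candidates. Each of them is counted with probability $\lesssim(\eta2^{-j})^{d-1}$, and so $\mathbb E_\theta\,n_j\lesssim2^j\eta^{d-1}$.

Let $\Psi_\theta$ be the difference of the distribution functions of $\mathrm P_\theta$ and $\mathrm Q_\theta$. Plancherel's theorem gives

$$\|\Psi_\theta\|_2^2=\frac1\pi\int_0^\infty\frac{f(r\theta)^2}{r^2}\,dr\lesssim K^{-2d}+\eta\sum_{j\ge0}4^{-j}n_j(\theta).$$

Since $n_j$ is integer valued, $\mathbb E\sqrt{n_j}\le\min\{\mathbb E\,n_j,\sqrt{\mathbb E\,n_j}\}$. Consequently,

$$\mathbb E_\theta\|\Psi_\theta\|_2\lesssim K^{-d}+\sqrt\eta\,\sum_{j\ge0}\min\bigl\{\eta^{d-1},\,2^{-j/2}\eta^{(d-1)/2}\bigr\}\lesssim\eta^{d-1/2}\ln K .$$

Finally, $\Psi_\theta$ vanishes outside an interval of length $\lesssim K$. Thus $W_1(\mathrm P_\theta,\mathrm Q_\theta)=\|\Psi_\theta\|_1\lesssim\sqrt K\,\|\Psi_\theta\|_2$. The assertion follows from $\sqrt K\,\eta^{d-1/2}=K^{2-d-1/(2d)}$. ∎

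***Proof of Theorem 2.3:*** i) Put $c:=\sup_{z>0}z^\rho2^{-\lfloor z^2\rfloor}$ and $h:=(c\,2^d)^{-1/\rho}$. For large $d$, the cube $\{0,h\}^d$ is contained in $B$. For $j\le d$, it splits into $2^{d-j}$ subcubes of diameter $h\sqrt j$. For $\delta\le1$ it can hence be covered by at most $\max\{1,2^{d-\lfloor\delta^2/h^2\rfloor}\}\le\delta^{-\rho}$ balls of radius $\delta$.

Let $\mathrm P$ and $\mathrm Q$ be uniform on the vertices with an even and an odd number of non-zero coordinates, respectively. Then $\mathrm P,\mathrm Q\in\mathcal P(\rho,1)$ and $W_1(\mathrm P,\mathrm Q)\ge h$. From $\mathrm P-\mathrm Q=2\,((\delta_0-\delta_h)/2)^{\otimes d}$ and (2) we get

$$\Delta^2(\mathrm P,\mathrm Q)=4\cdot2^{-d}\int_0^\infty\bigl(1-e^{-th^2}\bigr)^d\,w(t)\,dt .$$

For $\beta>0$, the integral is at most a constant times $h^\beta\int_0^\infty(1-e^{-z})^dz^{-1-\beta/2}\,dz$. By dominated convergence, this is $o(h^\beta)$ as $d\to\infty$. For $\beta=0$, the weight $w$ is integrable, and the integral tends to zero for the same reason. Since $2^{-d}=ch^\rho$, we obtain $\Delta^2=o(h^{\rho+\beta})$ in both cases.

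ii) For $\mathrm Q:=(1-\varepsilon)\delta_0+\varepsilon\delta_1$ we have $W_p(\delta_0,\mathrm Q)=\varepsilon^{1/p}$ and $\Delta(\delta_0,\mathrm Q)=\varepsilon\,\Delta(\delta_0,\delta_1)$. Let $\varepsilon\to0$.

iii) Let $q=1$ and fix $d\ge\max\{3,\rho\}$. We scale the distributions of Lemma 4.3 by $h:=(2\sqrt d\,bK)^{-d/\rho}$. They are then carried by a cube with a vertex at the origin and with diameter $R:=\sqrt d\,bKh\le1/2$. The number of balls of radius $\delta$ needed to cover their supports is at most

- $1$, if $\delta\ge R$;
- $(2R/\delta)^d=h^{-\rho}(h/\delta)^d\le\delta^{-\rho}$, if $h\le\delta<R$;
- $(bK)^d\le h^{-\rho}\le\delta^{-\rho}$, if $\delta<h$.

Hence both distributions belong to $\mathcal P(\rho,1)$. They satisfy $W_1\ge h$ and

$$S_1\le C_d'\,hK^{2-d}\le C_d''\,h^{1+\rho(1-2/d)}.$$

We choose $d$ so large that $\alpha\,(1+\rho(1-2/d))>1$, and let $K\to\infty$.

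Now let $q=2$. For $n\ge3$ put $d:=2n$ and $h:=n^{-1/\rho}$. Let $\mathrm P$ be uniform on $he_1,\dots,he_n$, and let $\mathrm Q$ be uniform on $he_{n+1},\dots,he_{2n}$. Each has $h^{-\rho}$ atoms in a ball of radius $h$, and so each belongs to $\mathcal P(\rho,1)$. Moreover, $W_1(\mathrm P,\mathrm Q)=\sqrt2\,h$.

For a standard Gaussian vector $g$, the quantity $S_2^2$ equals the expected squared $W_2$-distance between the images of $\mathrm P$ and $\mathrm Q$ under $\langle g,\cdot\rangle$. Up to the scale $h$, these images are empirical measures of $n$ independent standard normal variables. By [4, Corollary 6.14], the expected squared $W_2$-distance between such an empirical measure and $\mathcal N(0,1)$ is at most $C(\ln\ln n)/n$. The triangle inequality gives $S_2^2\le4C\,h^{\rho+2}\ln\ln n$, and we let $n\to\infty$. ∎

***Proof of Corollary 2.4:*** i) The kernel of $D_\beta$ takes values in $[0,1]$. Hence $\mathbb E\,D_\beta^2(\mathrm P_n,\mathrm P)\le1/n$, and changing one sample changes $D_\beta(\mathrm P_n,\mathrm P)$ by at most $\sqrt2/n$. By McDiarmid's inequality, $D_\beta(\mathrm P_n,\mathrm P)\le2\sqrt{\tau/n}$ with probability at least $1-e^{-\tau}$.

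On this event, given $\mathrm Q$, define $h$ by $h^s:=D_\beta(\mathrm P_n,\mathrm Q)+2\sqrt{\tau/n}$. Then $D_\beta(\mathrm P,\mathrm Q)\le h^s$, and $h\ge1/n$ because $s>1$. If $h>1$, the claim follows from $W_p\le2$. Otherwise we apply Theorem 2.1 with $s'\in(p,s)$.

ii) Put $h:=(2n)^{-1/\rho}$. For $\epsilon\in\{-1,1\}^{2n}$, let $\mathrm P^\epsilon\in\mathcal P(\rho,1)$ be uniform on the points $\epsilon_ihe_i$, $i\le2n$. Choose $\epsilon$ uniformly at random and draw the sample from $\mathrm P^\epsilon$. Let $\epsilon'$ arise from $\epsilon$ by flipping all signs that the sample does not reveal.

Given the sample, $\epsilon$ and $\epsilon'$ have the same law. At least $n$ signs are flipped, so $W_1(\mathrm P^\epsilon,\mathrm P^{\epsilon'})\ge h/\sqrt2$. The triangle inequality now gives $\mathbb E\,W_1(\mathrm P^\epsilon,\hat{\mathrm Q})\ge h/(2\sqrt2)\ge h/3$, and this bound then holds for at least one fixed $\epsilon$. ∎

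## References

[1] F. Bach. Information theory with kernel methods. *IEEE Trans. Inform. Theory*, 69:752–775, 2023.

[2] M. G. Bellemare, I. Danihelka, W. Dabney, S. Mohamed, B. Lakshminarayanan, S. Hoyer, and R. Munos. The Cramer distance as a solution to biased Wasserstein gradients. *arXiv:1705.10743*, 2017.

[3] S. Bobkov and F. Götze. Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance. Preprint, 2024.

[4] S. Bobkov and M. Ledoux. One-dimensional empirical measures, order statistics, and Kantorovich transport distances. *Mem. Amer. Math. Soc.*, 261, 2019.

[5] N. Bonnotte. *Unidimensional and Evolution Methods for Optimal Transportation*. PhD thesis, Université Paris-Sud, 2013.

[6] F.-X. Briol, A. Barp, A. B. Duncan, and M. Girolami. Statistical inference for generative models with maximum mean discrepancy. *arXiv:1906.05944*, 2019.

[7] G. Carlier, A. Figalli, Q. Mérigot, and Y. Wang. Sharp comparisons between sliced and standard 1-Wasserstein distances. Preprint, 2025.

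[8] A. Christmann and I. Steinwart. Universal kernels on non-standard input spaces. In *Advances in Neural Information Processing Systems 23*, 2010.

[9] F. Colasanto, M. Focardi, M. Fornasier, and F. Mattesini. Sharp rates of MMD empirical estimation with power kernels. *arXiv:2605.18497*, 2026.

[10] P. J. Coles, M. Cerezo, and L. Cincio. Strong bound between trace distance and Hilbert–Schmidt distance for low-rank states. *Phys. Rev. A*, 100:022103, 2019.

[11] I. Deshpande, Z. Zhang, and A. Schwing. Generative modeling using the sliced Wasserstein distance. In *CVPR*, 2018.

[12] R. M. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 40:40–50, 1969.

[13] G. K. Dziugaite, D. M. Roy, and Z. Ghahramani. Training generative neural networks via maximum mean discrepancy optimization. In *UAI*, 2015.

[14] N. Fournier and A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 162:707–738, 2015.

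[15] A. Gretton, K. M. Borgwardt, M. J. Rasch, B. Schölkopf, and A. Smola. A kernel two-sample test. *J. Mach. Learn. Res.*, 13:723–773, 2012.

[16] P. Indyk and A. Naor. Nearest-neighbor-preserving embeddings. *ACM Trans. Algorithms*, 3, 2007.

[17] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26:189–206, 1984.

[18] Y. Li, K. Swersky, and R. Zemel. Generative moment matching networks. In *ICML*, 2015.

[19] T. Modeste and C. Dombry. Characterization of translation invariant MMD on $\mathbb R^d$ and connections with Wasserstein distances. *J. Mach. Learn. Res.*, 25, 2024.

[20] J. Niles-Weed and J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. *arXiv:2608.13374*, 2026.

[21] S. Park and D. Slepčev. Geometry and analytic properties of the sliced Wasserstein space. Preprint, 2023.

[22] T. Vayer and R. Gribonval. Controlling Wasserstein distances by kernel norms with application to compressive statistical learning. *J. Mach. Learn. Res.*, 24, 2023.

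[23] J. Weed and F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 25:2620–2648, 2019.

[24] A. Zighem. Sharp comparisons of Wasserstein distances with their sliced variants. *arXiv:2612.02888*, 2026.
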